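# A Short Proof of the Sample Complexity of LUCB-G

Claude

*Autonomous unpublished manuscript*

## Abstract

LUCB-G (Zhou, Li & Zhu, 2017) uses noisy payoff queries to find the pure Nash Equilibrium of a zero-sum matrix game, or to report that there is none. We give a short, self-contained proof of its correctness and expected sample complexity, based on one maximal inequality and one pigeonhole argument. When an equilibrium exists, the proof gives the published bound and saves a logarithm in its additive term. When none exists, the published bound omits a factor $mn$ inside the logarithm for an $m\times n$ game. We show that LUCB-G needs this factor, and that changing one parameter of its confidence radius removes it.

## 1. Introduction

We consider an $m\times n$ zero-sum game whose entries can be observed only through random samples. A learner must name the pure Nash Equilibrium (NE), or declare that there is none, with error probability at most $\delta$. Zhou et al. (2017) designed LUCB-G for this task. Their main result (their Theorem 4) bounds its expected number of samples. If the NE exists, only its own row and column contribute a cost that grows as $\delta\to0$.

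Their proof joins several separate analyses. The regret theorem for UCB1 (Auer et al., 2002) is combined with the inequalities of Markov and Jensen to get an implicit bound on the number of wrong empirical leaders. The expected sample complexity theorem for LUCB (Kalyanakrishnan et al., 2012) is adapted to bound the time needed to finish a row or column. Two further lemmas treat the confidence bounds and the selection rule.

**Contributions:** We analyze the same algorithm without either imported theorem and without the implicit bound. The proof rests on two observations.

- A Hoeffding interval around the present empirical mean contains all *future* empirical means, as well as the true mean (Lemma 1).
- By pigeonhole, some early visit to a row or column pulls only well-sampled arms. One such visit fixes the empirical leader forever. With a higher sampling threshold, one such visit also certifies it (Lemma 3).

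The sample complexity (Theorem 2) then follows by counting rounds. Its additive term has $H\log H$ where the original has $H\log^2H$. Section 3.4, which the main proof does not use, treats the missing factor $mn$.

**Related work:** The algorithm and the division of its rounds into three parts are due to Zhou et al. (2017), and we know of no other analysis of LUCB-G. Maiti et al. (2023) and Ito et al. (2025) identify a pure NE by other algorithms, assuming that it exists. The bound of Maiti et al. involves only the gaps in the row and column of the NE. It holds with probability $1-\delta$ and multiplies $\log(1/\delta)$ by $\log(mn)$, so it does not imply the bound studied here.

Charging pulls to under-sampled arms is the standard device for UCB1 and LUCB; see also Jamieson & Nowak (2014). Jourdan & Degenne (2023) also argue from a single round found by pigeonhole. Integrable times after which the leader stays correct appear in Jourdan et al. (2022) and Nguyen & Dam (2026). Lemma 1 comes from the classical line-crossing bound (see Howard et al., 2020) and may well be known.

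## 2. Preliminaries

### 2.1. Basic settings

An *arm* is an entry $s\in[m]\times[n]$, where $m,n\ge2$. Each arm has its own infinite sequence of i.i.d. rewards in $[0,1]$ with mean $\mu_s$, and a pull reveals the next one. The means are distinct, and $\delta\in(0,1)$.

A *line* is a row or a column. The *best arm* of a column has the largest mean, and that of a row has the smallest. The NE $s^*$, if it exists, is the unique arm that is best in both its lines. We give definitions and proofs about a single line for columns. For rows, replace each reward $Y$ by $1-Y$.

### 2.2. Basic notations and tools

For a line $\ell$ with $K_\ell$ arms and best arm $b$, put
$$\Delta_s=\mu_b-\mu_s\ \ (s\ne b),\qquad \Delta=\Delta_b=\min_{s\neq b}\Delta_s,\qquad H_\ell=\sum_{s\ne b}\Delta_s^{-2}.$$
Then $K_\ell\le\sum_{s\in\ell}\Delta_s^{-2}\le2H_\ell$. All constants in $O(\cdot)$ are absolute.

Let $\hat\mu_{s,v}$ be the average of the first $v$ rewards of $s$, and let
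$$D_s(v)=\sup_{w\ge v}|\hat\mu_{s,w}-\hat\mu_{s,v}|.$$
At a given moment, $v_s$ is the total number of pulls of $s$, and $\bar\mu_s=\hat\mu_{s,v_s}$. Every later empirical mean of $s$ lies within $D_s(v_s)$ of $\bar\mu_s$. By the strong law of large numbers, so does $\mu_s$, almost surely.

A *leader* of a line is an arm with the best empirical mean in it. A line is *settled* if its best arm is its only leader, now and at all later times.

We use two textbook facts.

- **Hoeffding's lemma** (Hoeffding, 1963): if $Y\in[0,1]$, then $\mathbb Ee^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2/8}$ for all real $\lambda$.
- **Ville's inequality** (Ville, 1939): a nonnegative supermartingale started at $1$ ever reaches $a>0$ with probability at most $1/a$.

## 3. LUCB-G

### 3.1. Algorithm

Each line has a *clock* $t$, the number of pulls made during visits to that line. Of these, $u_s$ went to arm $s$, so $u_s\le\min(t,v_s)$. The two radii are
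$$r(u,t)=\sqrt{\frac{2\log(t/3)}{u}},\qquad \beta(u,t)=\sqrt{\frac{\log\big(mnt^4/(4\delta)\big)}{2u}}.$$
Both are infinite for $u=0$. We have $r\le\beta$ for $t\ge3$, and the value given to $r$ for $t<3$ is irrelevant. Within a line, write $r_s=r(u_s,t)$, $\beta_s=\beta(u_s,t)$, $U_s=\bar\mu_s+\beta_s$ and $L_s=\bar\mu_s-\beta_s$.

**Algorithm 1 (LUCB-G).** Pull every arm once. Then repeat the following round, breaking ties arbitrarily.

1. **Select.** If some arm is a leader in both its lines, take it as the *candidate* and select those lines. Otherwise select a least visited unlabelled row and a least visited unlabelled column, whichever exist.
2. **Visit** the selected row, then the selected column. A visit makes three successive pulls in the line: a leader $s_1$, a maximizer of $\bar\mu_s+r_s$, and a maximizer of $U_s$ over $s\ne s_1$.
3. **Test** every line. If $L_s\ge U_{s'}$ for all its other arms $s'$, set the *label* of the line to $s$.
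4. **Stop** and return $s$ if $s$ labels both its lines. Failing that, stop and return *none* if all lines are labelled.

This is the pseudocode of Zhou et al., with their "$\log|\tau|/3$" read as the UCB1 term $\log(t/3)$. Their prose also describes a version that never revisits a labelled line. The remark after Theorem 2 covers that version.

### 3.2. δ-PAC

We first show that Hoeffding's bound controls the whole future of an empirical mean.

**Lemma 1.** *For $v\ge1$ and $x>0$, we have $\mathbb P(D_s(v)\ge x)\le2e^{-2vx^2}$.*

*Proof.* Condition on the first $v$ rewards. Put $y=\hat\mu_{s,v}-\mu_s+x$, and let $S_j$ be the sum of the next $j$ centred rewards. Then
$$\hat\mu_{s,v+j}\ge\hat\mu_{s,v}+x\iff S_j-jy\ge vx.$$
Let $p$ be the conditional probability that this happens for some $j$. If $y>0$, Hoeffding's lemma makes $e^{8y(S_j-jy)}$ a supermartingale, so Ville's inequality gives $p\le e^{-8vxy}\le e^{-4vxy}$. If $y\le0$, the bound $p\le e^{-4vxy}$ is trivial. By Hoeffding's lemma again,
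$$\mathbb Ep\le e^{-4vx^2}\,\mathbb Ee^{-4vx(\hat\mu_{s,v}-\mu_s)}\le e^{-2vx^2}.$$
Downward deviations are symmetric. This bounds $\mathbb P(D_s(v)>x)$, and continuity of the bound in $x$ gives the claim. □

A union bound now provides all the concentration we need.

**Lemma 2.** *(a) Each line $\ell$ has a random integer $N_\ell\ge9$ with $\mathbb EN_\ell\le15K_\ell$ such that, whenever its clock is at least $N_\ell$,*
$$D_s(v_s)<\tfrac78r_s\quad\text{for all }s\in\ell.\tag{1}$$
*(b) Outside an event $F$ of probability at most $\delta$, we have $D_s(v_s)<\beta_s$ for every arm of every line, whenever the clock of that line is at least $3$.*

*Proof.* Take either $\rho=\frac78r$ and an integer $T\ge9$, or $\rho=\beta$ and $T=3$. In both cases $g(v)=\rho(v,\max(v,T))$ is decreasing in $v$. Suppose that
$$D_s(v)<g(v)\quad\text{for all }v\ge1.\tag{2}$$
Then at any clock $t\ge T$ we have $D_s(v_s)<g(v_s)\le g(u_s)\le\rho(u_s,t)$.

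In the first case $4(7/8)^2>3$, so by Lemma 1, (2) fails with probability at most
$$2\sum_{v\ge1}\big(3/\max(v,T)\big)^3\le81/T^2.$$
Let $N_\ell$ be the least $T\ge9$ for which (2) holds for all $s\in\ell$. Then $\mathbb EN_\ell\le9+81K_\ell\sum_{T\ge9}T^{-2}\le15K_\ell$.

In the second case, (2) fails with probability at most
$$\frac{8\delta}{mn}\sum_{v\ge1}\max(v,3)^{-4}\le\frac{32\,\delta}{81\,mn}.$$
Let $F$ be the union of these failures over the $mn$ arms. □

**Theorem 1.** *Outside $F$, every labelled line is settled and its label is its best arm. Hence LUCB-G errs with probability at most $\delta$.*

*Proof.* Suppose $s$ passes the test. The line has then been visited, so Lemma 2(b) applies. The true mean of $s$ and all its empirical means from now on exceed $L_s$. Those of any other arm $s'$ are below $U_{s'}\le L_s$. This proves the first claim. With correct labels, both stopping rules give the correct answer. □

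### 3.3. Sample complexity

The next lemma is a pathwise consequence of (1). It does not depend on how lines are selected.

**Lemma 3.** *Each line $\ell$ has random integers*
$$A_\ell=2N_\ell+O(H_\ell\log2H_\ell),\qquad B_\ell=4N_\ell+O\Big(H_\ell\log\frac{mnH_\ell}{\delta}\Big),$$
*with deterministic $O$-terms, such that at the end of any round:*

*(a) if $\ell$ has had at least $A_\ell$ visits, it is settled;*

*(b) if $\ell$ has had at least $B_\ell$ visits, it is labelled by its best arm.*

*Proof.* We drop the index $\ell$. Let $\rho\in\{r,\beta\}$, and let $k\ge N$ be an integer with
$$k>14400\,H\rho(1,6k)^2.\tag{3}$$
For a large absolute constant $c$, condition (3) holds for all $k\ge cH\log2H$ if $\rho=r$, and for all $k\ge cH\log(mnH/\delta)$ if $\rho=\beta$.

Call $s$ *ripe* once $\rho(u_s,6k)\le\Delta_s/60$. The number of pulls of unripe arms during visits to the line is at most
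$$\sum_s\big\lceil3600\rho(1,6k)^2\Delta_s^{-2}\big\rceil\le14400\,H\rho(1,6k)^2<k.$$
So if the line receives $2k$ visits, one of the visits $k+1,\dots,2k$ pulls only ripe arms. Call this visit *quiet*. Throughout it the clock lies in $[3k,6k]$. Hence (1) holds, and every ripe arm has $\rho(u_s,t)\le\Delta_s/60$.

**(a)** Take $\rho=r$, $k=N+\lceil cH\log2H\rceil$ and $A=2k$. Consider the moment just before the second pull of the quiet visit. By (1), the index $\bar\mu_b+r_b$ is at least $\mu_b$. A ripe arm $s\neq b$ has index at most $\mu_s+\Delta_s/30<\mu_b$. The arm pulled is therefore $b$. So $b$ is ripe, and every index is at most $\bar\mu_b+r_b\le\mu_b+\Delta/30$.

From now on, by (1), the empirical mean of $b$ is at least $\mu_b-2r_b\ge\mu_b-\Delta/30$. That of any $s\ne b$ is at most
$$
\begin{aligned}
\bar\mu_s+\tfrac78r_s&=\tfrac1{15}\big(\bar\mu_s-\tfrac78r_s\big)+\tfrac{14}{15}(\bar\mu_s+r_s)\\
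&\le\tfrac1{15}(\mu_b-\Delta)+\tfrac{14}{15}\big(\mu_b+\tfrac{\Delta}{30}\big)<\mu_b-\tfrac\Delta{30}.
\end{aligned}
$$
Thus the line is settled.

**(b)** Take $\rho=\beta$, $k=A+\lceil cH\log(mnH/\delta)\rceil$ and $B=2k$. By (a), the quiet visit begins by pulling $b$, so $b$ is ripe. Since $r\le\beta$, throughout the visit we have
$$L_b\ge\mu_b-\tfrac1{30}\Delta,\qquad U_s\le\mu_b-\tfrac{29}{30}\Delta\quad\text{for ripe }s\ne b.$$
Just before the third pull, the second bound also holds for unripe arms, because the maximizer of $U_s$ over $s\ne b$ is ripe. An unripe arm is not pulled in this visit, so its $U_s$ changes only by growing with the clock. The final tick, from $t$ to $t+1$, adds at most
$$\sqrt{\beta(u_s,t+1)^2-\beta(u_s,t)^2}\le\sqrt{2/t}\le\beta(u_b,t)\le\Delta/60,$$
where the middle inequality uses $u_b\le t$.

So $b$ meets the test condition both at the start and at the end of the visit. A row visit starts where a round ends, and a column visit ends its round. In either case a test is run and $b$ becomes the label. It stays the label, because only a leader can pass the test and the line is settled. □

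If $s^*$ exists, let $R$ and $C$ be its row and column. Let $S_w$ be the set of rounds in which $R$ or $C$ is not selected, and put
$$W=\sum_\ell H_\ell\log2H_\ell+(m+n)\big(H_R\log2H_R+H_C\log2H_C\big).$$

**Theorem 2.** *Let $\tau$ be the total number of pulls made by LUCB-G.*

*(i) If the NE exists, then*
$$\mathbb E\tau=mn+O\Big(H_R\log\frac{2H_R}\delta+H_C\log\frac{2H_C}\delta+\mathbb E|S_w|\Big),\qquad\mathbb E|S_w|=O(W).$$
*In particular, $\mathbb E\tau=O\big(H_R\log\frac{H_R}\delta+H_C\log\frac{H_C}\delta+W\big)$.*

*(ii) If there is no NE, then*
$$\mathbb E\tau=O\Big(\sum_\ell H_\ell\log\frac{mnH_\ell}\delta\Big).$$

*Proof.* Initialization takes $mn\le\sum_\ell H_\ell$ pulls, and each round takes at most six. Lemma 2 gives $\mathbb EN_\ell=O(H_\ell)$. We divide the rounds into three parts.

- **Part 1: the candidate is $s^*$.** These rounds visit both $R$ and $C$. By Lemma 3(b), at most $\max(B_R,B_C)$ rounds of any kind do so before the algorithm stops.
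- **Part 2: the candidate is not an NE.** It leads a line in which it is not best, so the round visits an unsettled line. There are at most $\sum_\ell A_\ell$ such rounds.
- **Part 3: there is no candidate.** The round visits an unlabelled line. There are at most $\sum_\ell B_\ell$ such rounds.

Without an NE, Part 1 is empty, and taking expectations proves (ii).

Now suppose $s^*$ exists. At most $\max(B_R,B_C)$ rounds lie outside $S_w$. Since $mn\le4H_RH_C$, this gives the first formula in (i).

The set $S_w$ is contained in Parts 2 and 3, and outside $F$ we can bound Part 3 more sharply. At the start of a round with no candidate, $R$ or $C$ is unsettled, and so is unlabelled by Theorem 1. Suppose it is $R$. Then $R$ has had fewer than $A_R$ visits. The same is true of the selected row, which is a least visited unlabelled row. This can happen at most $mA_R$ times. Columns are symmetric, so
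$$|S_w|\le\sum_\ell A_\ell+mA_R+nA_C+\mathbb 1_F\sum_\ell B_\ell.$$
The first three terms have expectation $O(W)$. For the last, $\mathbb P(F)\le\delta$ and $\delta\log(1/\delta)\le1$ give
$$\mathbb E[\mathbb 1_FB_\ell]\le4\mathbb EN_\ell+O\Big(\delta H_\ell\log\frac{mnH_\ell}\delta\Big)=O(H_\ell\log2H_\ell+m+n).\tag{4}$$
Here we used $H\log(m+n)\le H\log H+m+n$. There are $m+n\le2(H_R+H_C)$ lines, so (4) sums to $O(W)$. □

Zhou et al. state (i) with $\Lambda(H)$ in place of each $H\log2H$ in $W$. Here $\Lambda(H)$ is the largest solution of $x\le c_1H\log^2x+c_2H+c_3$, for positive constants $c_1,c_2,c_3$. It has order $H\log^2(2H)$, so (i) implies their bound.

**Remark.** Suppose labelled lines are never revisited, and rounds without pulls are not counted. Theorem 1 and Lemma 3 are unaffected. There are now at most $\sum_\ell B_\ell$ rounds in all, which gives (ii) and, by (4), handles the event $F$. Outside $F$, unsettled lines are unlabelled, so the counts for Parts 2 and 3 are unchanged. Each round of Part 1 visits $R$ or $C$ while that line is unlabelled, so there are at most $B_R+B_C$ of them. Thus Theorem 2 holds for this version too, with $S_w$ read as Parts 2 and 3.

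### 3.4. The factor $mn$

Zhou et al. print (ii) as
$$O\Big(\sum_\ell H_\ell\log(H_\ell/\delta)\Big).\tag{5}$$
Take $\delta\le1/2$, so that these logarithms are bounded away from zero. Then (ii) gives (5) if $\delta\le1/(mn)$, if $m$ and $n$ are polynomially related, or if the constant may depend on the size of the game. The general situation is as follows.

**Proposition 1.** *With an absolute constant, (5) is false for LUCB-G. It becomes true if each line $\ell$ uses $K_\ell^2$ in place of $mn$ in $\beta$. The modified algorithm is still δ-PAC and satisfies Theorem 2(i).*

*Proof.* Take $n=2$, $\delta=1/2$, $m$ large, and constant rewards. Let the first two rows be $(1,\,0.6)$ and $(0.5,\,0.9)$. Let the other rows be $(x_i,\,x_i+\varepsilon)$, where $\varepsilon=(\log m)^{-1/2}$ and all these entries are distinct and lie in $[0,1/4]$. There is no NE, and (5) is $O(m\log m\log\log m)$. Labels are always correct, so the algorithm must label every row. For each row after the second this requires $\beta_s\le\varepsilon$, and hence $u_s\ge\frac12\log^2m$. Thus $\tau\ge\frac12(m-2)\log^2m$, which contradicts (5).

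After the modification we still have $r\le\beta$. So Lemma 3 holds with $K_\ell^2\le4H_\ell^2$ in place of $mn$, and the proof of (ii) gives (5).

For correctness, assume by symmetry that $n\le m$. By the proof of Lemma 2(b), the confidence bounds of a given line fail with probability at most $32\delta/(81K_\ell)\le\delta/(2n)$. Let $F$ be the union of these failures over the $n$ columns and the at most $n$ rows that contain the best arm of a column. Then $\mathbb P(F)\le\delta$, and outside $F$ the first claim of Theorem 1 holds for these lines. A returned arm is therefore best in its column, and consequently also in its row. If $s^*$ exists, then $R$ and $C$ are among these lines, so *none* is not returned. Finally, the proof of (i) uses Theorem 1 only for $R$ and $C$. □

## 4. Conclusions and Discussions

The guarantees of LUCB-G follow from control of future empirical means and two quiet visits per line. Because Lemma 1 covers all future samples, a settled line stays settled however the crossing lines are sampled. The interaction between rows and columns therefore needs no separate probabilistic argument.

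We have not optimized the constants. The term $W$ still involves every line of the game, while the results of Maiti et al. (2023) show that another algorithm can avoid this dependence with high probability when the NE exists.
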